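# Sunny Generalized Nonexpansive Retractions with the Arguments of $\varphi$ Reversed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sunny retraction $R$ of a uniformly convex and uniformly smooth Banach space onto a closed convex set $K$ can be required to satisfy either $\varphi(p,Rx)\le\varphi(p,x)$ or $\varphi(Rx,p)\le\varphi(x,p)$ for $p\in K$. We ask whether the first inequality forces the second. It does if the duality mapping $J$ is Lipschitz and $R$ is Lipschitz on segments. If the derivative of $R$ along segments also has bounded variation, it suffices that $J$ have modulus of continuity $o(t^{1/2})$. This is sharp: the implication fails for such retractions in a three-dimensional space where the modulus is $O(t^{1/2})$. For a sunny generalized projection the implication holds with no extra regularity. Finally, in a non-Euclidean finite-dimensional space whose norm is real-analytic off the origin, the generalized projection is sunny only for points, balls centered at the origin and the whole space.

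*Keywords:* Sunny retraction, Generalized nonexpansive, Generalized projection, Duality mapping.

*2020 MSC:* 47H09, 46B20, 46C15, 52A21.

## 1. Introduction

Throughout, $E$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, the set $K\subset E$ is nonempty, closed and convex, and
$$\varphi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A mapping $R:E\to K$ that fixes every point of $K$ is a *retraction*. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $x\in E$ and $t\ge0$. We call $R$ *left generalized nonexpansive* if
$$\varphi(p,Rx)\le\varphi(p,x)\quad(x\in E,\ p\in K),\tag{1.1}$$
and *right generalized nonexpansive* if
$$\varphi(Rx,p)\le\varphi(x,p)\quad(x\in E,\ p\in K).\tag{1.2}$$
In a Hilbert space the two conditions agree, and the only sunny retraction satisfying them is the metric projection.

In 1973, Bruck [2] and Reich [3] described sunny nonexpansive retractions by a variational inequality. Alber [4] (see also [5]) later introduced the generalized projection $\Pi_K$. It is the only retraction satisfying the stronger form of (1.1),
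$$\varphi(p,Rx)+\varphi(Rx,x)\le\varphi(p,x)\quad(x\in E,\ p\in K).\tag{1.3}$$

In 2007, Ibaraki and Takahashi [6] proved that a retraction is sunny and satisfies (1.2) exactly when
$$\langle x-Rx,\,JRx-Jp\rangle\ge0\quad(x\in E,\ p\in K).\tag{1.4}$$
Kohsaka and Takahashi [7] showed that such a retraction exists exactly when $JK$ is closed and convex. See [8, 9] for other Bregman distances, and [10] for recent characterizations of inner product spaces by conditions on whole families of convex sets.

The monotone hybrid algorithm of Aibinu [1] uses retractions that belong to neither theory. They are sunny, and they are generalized nonexpansive in the sense of (1.1). Both (1.4) and (1.3) are then applied to them [1, Lemmas 2.5 and 2.6], with a reference to [6, 7], where the hypothesis is (1.2). This suggests a question that we have not found in the literature:

*Is a sunny left generalized nonexpansive retraction automatically right generalized nonexpansive?*

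The answer depends on the smoothness of the norm. Theorem 3.2 gives a positive answer in 2-uniformly smooth spaces for retractions that are Lipschitz on segments. When the derivative along segments also has bounded variation, Theorems 3.2 and 3.3 show that the critical Hölder exponent of $J$ is $1/2$. No regularity of $R$ is needed for finite-dimensional $C^3$ norms with nondegenerate Hessian (Theorem 3.4), or when (1.3) holds (Theorem 3.6). We then determine when $\Pi_K$ is sunny in two cases: half-spaces (Corollary 3.7), and arbitrary $K$ for finite-dimensional analytic norms (Theorem 3.9).

## 2. Preliminaries

Put $f(x)=\frac12\|x\|^2$ on $E$ and $f^*(\xi)=\frac12\|\xi\|^2$ on $E^*$. Their Fréchet derivatives are the homogeneous homeomorphisms $J$ and $J^{-1}$. For $x,y,z\in E$,
$$\varphi(x,y)=\varphi(x,z)+\varphi(z,y)+2\langle x-z,Jz-Jy\rangle,\tag{2.1}$$
$$\varphi(x,y)+\varphi(y,x)=2\langle x-y,Jx-Jy\rangle.\tag{2.2}$$
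If $f$ is $C^2$ off the origin, we write $g_x=J'(x):E\to E^*$. This operator is symmetric and positive semidefinite, with $g_xx=Jx$ and $g_{\lambda x}=g_x$ for $\lambda\ne0$.

**Definition 2.1.** The modulus of continuity of $J$ is
$$\omega_E(t)=\sup\{\|Jx-Jy\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\le t\}.$$
For $1<r\le2$, one has $\omega_E(t)=O(t^{r-1})$ exactly when $E$ is $r$-uniformly smooth (see, e.g., [11]). In $L^r$, $1<r<\infty$, the modulus is $O(t^{\min\{1,r-1\}})$.

**Definition 2.2.** For $z\in K$, let $N_K(z)=\{\xi\in E^*:\langle p-z,\xi\rangle\le0\text{ for all }p\in K\}$. The metric projection $P_Kx$ minimizes $\|\cdot-x\|$ on $K$, and the generalized projection $\Pi_Kx$ minimizes $\varphi(\cdot,x)$ on $K$. Both mappings are continuous, and for $z\in K$ (see [4, 5]),
$$z=P_Kx\iff J(x-z)\in N_K(z),\qquad z=\Pi_Kx\iff Jx-Jz\in N_K(z).\tag{2.3}$$
In particular, $P_K$ is sunny.

**Definition 2.3.** A mapping $R:E\to E$ is *Lipschitz on segments* if each path $z(s)=R(a+se)$, with $a,e\in E$, is Lipschitz on bounded intervals. Since $E$ is reflexive, such a path is differentiable almost everywhere and is the integral of its derivative. We call $R$ *regular on segments* if, in addition, each $z'$ agrees almost everywhere with a function of locally bounded variation.

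We use three known results.

**Lemma 2.4** ([6, 7]). *A retraction onto $K$ is sunny and right generalized nonexpansive if and only if it satisfies (1.4). There is at most one such retraction, and there is one if and only if $JK$ is convex.*

**Lemma 2.5** (Ekeland [12]). *A Fréchet differentiable function on a Banach space that is bounded below has a minimizing sequence along which its derivative tends to $0$ in norm.*

**Lemma 2.6** (Alexandrov; see [13, Chapter 13]). *Let $\dim E<\infty$ and let $K$ have interior points. At almost every $z\in\partial K$ there is a unique $\nu(z)\in N_K(z)$ of norm one, and the normal mapping has a derivative $\nu'(z):T_z\to E^*$, where $T_z=\ker\nu(z)$. The form $\langle w,\nu'(z)v\rangle$ is symmetric on $T_z$.*

Suppose that such a point $z$ is a density point of a set $Z\subset\partial K$. Then every $v\in T_z$ is a limit of quotients $(z_j-z)/h_j$ with $z_j\in Z$ and $h_j\downarrow0$. Hence identities valid on $Z$ can be differentiated at $z$ in all tangent directions.

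## 3. Main Results

**Lemma 3.1.** *Let $R$ be a sunny retraction onto $K$. For $x\in E$ write $z=Rx$ and $x_t=z+t(x-z)$.*

(i) *Condition (1.1) holds if and only if $2\langle p-z,Jx-Jz\rangle\le\varphi(z,x)$ for all $x\in E$ and $p\in K$. In that case,*
$$\langle p-z,Jx_t-Jz\rangle\le t\|x-z\|\,\|Jx_t-Jz\|\quad(p\in K,\ t\ge0).\tag{3.1}$$

(ii) *If $Rx$ minimizes $\varphi(x,\cdot)$ on $K$ for every $x$, then (1.4) holds.*

(iii) *If (1.4) holds, every fiber $R^{-1}(y)$ is convex.*

*Proof.* (i) The equivalence follows from (2.1). Apply it to $x_t$ and use (2.2) to obtain (3.1).

(ii) Since $Rx_t=z$,
$$0\le\varphi(x_t,p)-\varphi(x_t,z)=\varphi(z,p)+2t\langle x-z,Jz-Jp\rangle.$$
Divide by $t$ and let $t\to\infty$.

(iii) If $y\in K$ and $\langle x-y,Jy-Jp\rangle\ge0$ for all $p\in K$, then (2.1) makes $y$ the unique minimizer of $\varphi(x,\cdot)$ on $K$. These inequalities therefore describe $R^{-1}(y)$, and they are affine in $x$. □

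**Theorem 3.2.** *Let $R$ be a sunny left generalized nonexpansive retraction of $E$ onto $K$. Assume one of the following, as $t\downarrow0$:*

(a) *$\omega_E(t)=O(t)$, and $R$ is Lipschitz on segments;*

(b) *$\omega_E(t)=o(t^{1/2})$, and $R$ is regular on segments.*

*Then $R$ satisfies (1.4). Consequently $JK$ is convex, and $R$ is the unique sunny right generalized nonexpansive retraction onto $K$.*

*Proof.* Fix $a,e\in E$. For $0<t<1$ put
$$x(s)=a+se,\quad z(s)=Rx(s),\quad x_t(s)=(1-t)z(s)+tx(s),\quad n_t(s)=Jx_t(s)-Jz(s).$$
Choose $M>0$ bounding $\|x(s)\|$ and $\|z(s)\|$ on $[-1,2]$. By homogeneity, $\|n_t(s)\|\le M\omega_E(2t)$ there.

**Step 1.** We show that
$$\lim_{t\downarrow0}\frac1t\int_0^1|\langle z'(s),n_t(s)\rangle|\,ds=0.\tag{3.2}$$
For $0<h<1$, let
$$m(h)=\sum_{\pm}\int_0^1\|z(s\pm h)-z(s)\mp hz'(s)\|\,ds.$$
Dominated convergence gives $m(h)=o(h)$. In case (b), $\int_0^1\|z'(s+\tau)-z'(s)\|\,ds=O(|\tau|)$, so $m(h)=O(h^2)$.

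Apply (3.1) with $p=z(s+h)$ and with $p=z(s-h)$, and integrate:
$$h\int_0^1|\langle z',n_t\rangle|\,ds\le M\omega_E(2t)\big(2Mt+m(h)\big).$$
With $h=\sqrt t$, the quantity in (3.2) is therefore at most
$$M\,\omega_E(2t)\,t^{-3/2}\big(2Mt+m(\sqrt t)\big).$$
This tends to $0$ under either (a) or (b).

**Step 2.** Define $u(x)=\langle x,JRx\rangle-f(Rx)$. We show that
$$u(a+e)-u(a)=\int_0^1\langle e,JR(a+se)\rangle\,ds.\tag{3.3}$$
The function
$$u_t(s)=\frac{f(x_t(s))-(1-t)f(z(s))}{t}$$
is Lipschitz on $[0,1]$, and almost everywhere
$$u_t'(s)=\langle e,Jx_t(s)\rangle+\frac{1-t}{t}\langle z'(s),n_t(s)\rangle.$$
As $t\downarrow0$, we have $Jx_t(s)\to Jz(s)$ uniformly, and
$$u_t(s)\to f(z(s))+\langle x(s)-z(s),Jz(s)\rangle=u(x(s)).$$
Integrating $u_t'$ and using (3.2) gives (3.3).

**Step 3.** We show that $Rx$ minimizes $\varphi(x,\cdot)$ on $K$. The argument is the usual verification of a Hopf–Lax formula along a segment.

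Given $x\in E$ and $p\in K$, take $a=p$, $e=x-p$ and $\psi(s)=u(p+se)$. By (3.3), applied to subsegments, $\psi$ is $C^1$ with $\psi'(s)=\langle e,Jz(s)\rangle$. Also $\psi(0)=f(p)$, and hence
$$s\psi'(s)-\psi(s)+\psi(0)=\tfrac12\varphi(p,z(s))\ge0.$$
Thus $(\psi(s)-\psi(0))/s$ is nondecreasing, and
$$u(x)=\psi(1)\ge\psi(0)+\psi'(0)=\langle x,Jp\rangle-f(p).$$
This says that $\varphi(x,Rx)\le\varphi(x,p)$. Lemmas 3.1(ii) and 2.4 complete the proof. □

Case (a) applies to $L^r$ for $2\le r<\infty$, and case (b) for $3/2<r<\infty$. The condition $o(t^{1/2})$ cannot be replaced by $O(t^{1/2})$.

**Theorem 3.3.** *There is a uniformly convex and uniformly smooth space $E$ of dimension three, with $\omega_E(t)=O(t^{1/2})$, containing a compact convex set $K$ with the following property. There are distinct sunny left generalized nonexpansive retractions $R_\varepsilon$, $0\le\varepsilon\le1$, onto $K$, all regular on segments, of which only $R_0$ is right generalized nonexpansive.*

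*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $|\cdot|$ be the Euclidean norm.

**Step 1: the norm.** Define the $C^1$ function
$$\Theta(\rho)=\begin{cases}\frac13,&0\le\rho\le1,\\[2pt] \frac13+\frac23(\rho-1)^{3/2},&1\le\rho\le2,\\[2pt] \frac14\rho^2,&\rho\ge2.\end{cases}$$
For $r\ge0$, put $H(r,s)=s^2\Theta(r/|s|)$ if $s\neq0$, and $H(r,0)=r^2/4$. Then $H$ is $C^1$ and nondecreasing in $r$. It equals $s^2/3$ for $r\le|s|$ and $r^2/4$ for $r\ge2|s|$.

When $s>0$ and $1<\rho=r/s<2$, its second differential in the direction $(\alpha,\beta)$ is
$$\Theta''(\rho)(\alpha-\rho\beta)^2+2\Theta'(\rho)(\alpha-\rho\beta)\beta+2\Theta(\rho)\beta^2.$$
This is nonnegative, because
$$2\Theta\Theta''=\tfrac13(\rho-1)^{-1/2}+\tfrac23(\rho-1)\ge\rho-1=(\Theta')^2.$$
The case $s<0$ is symmetric. So $H$ is $C^1$ and piecewise convex on each segment, hence convex. Therefore $F(y,s)=H(|y|,s)$ is convex, even, 2-homogeneous and $C^1$. Set
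$$\|(y,s)\|^2=|y|^2+s^2+60F(y,s).$$
This is a smooth, strictly convex norm in finite dimensions, so it is uniformly convex and uniformly smooth. The mapping $J=I+30\nabla F$ is homogeneous and locally $\frac12$-Hölder off the origin. Thus $\omega_E(t)=O(t^{1/2})$. Moreover,
$$\varphi(p,x)=|p-x|^2+60D(p,x),\qquad D(p,x)=F(p)+F(x)-\langle p,\nabla F(x)\rangle\ge0.$$

**Step 2: the retractions.** Let $K=\{(q,1):|q|\le1\}$ and
$$b=b(t,\sigma)=\varepsilon\max\{t-16|\sigma|,0\}.$$
Write $x=(y,s)$ and $s=1+\sigma$. If $|y|\le1$, put $R_\varepsilon x=(y,1)$. If $|y|>1$, there is a unique $t>0$ with $(1+t)^2+b(t,\sigma)^2=|y|^2$. In this case write
$$y=(1+t+ib)\nu,\quad|\nu|=1,\qquad\text{and put}\quad R_\varepsilon x=(\nu,1).$$
Then $x-R_\varepsilon x=((t+ib)\nu,\sigma)$. Since $b$ is positively homogeneous, $R_\varepsilon$ is a sunny retraction. Different values of $\varepsilon$ give different values at $x=(2,1)$.

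The function $(1+t)^2+b^2$ increases in $t\ge0$ at rate at least $2$ and is locally Lipschitz in $\sigma$. So $t$ is locally Lipschitz in $x$ on $\{|y|\ge1\}$, with $t=b=0$ when $|y|=1$. Hence $R_\varepsilon$ is locally Lipschitz. It is also semialgebraic. Along a segment, each coordinate of its derivative is thus bounded and monotone on each of finitely many intervals. So $R_\varepsilon$ is regular on segments.

**Step 3: inequality (1.1).** Let $p=(q,1)\in K$ and $z=R_\varepsilon x$. On $K$ we have $F=\frac13$ and $\nabla F=(0,\frac23)$, so $D(p,z)=0$. We must prove
$$\Delta:=2\langle p-z,x-z\rangle-|x-z|^2\le60D(p,x).\tag{3.4}$$
If $|y|\le1$, then $\Delta\le0$. Otherwise $\langle q-\nu,\nu\rangle\le0$ gives $\Delta\le2b|q-\nu|-t^2$, which is nonpositive if $b=0$ or $t\ge4$.

We may therefore assume $16|\sigma|<t<4$. Then $\frac34<s<\frac54$, and $\rho=|y|/s$ satisfies $\rho-1\ge\frac34t$. Put $\hat y=y/|y|$ and $\delta=|q-\hat y|$. Since $b\le t$ and $|\hat y-\nu|\le t$,
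$$\Delta\le2t\delta+t^2\le3\sqrt t\,(\delta^2+t).\tag{3.5}$$

On the other hand, $\nabla F(x)=(s\Theta'\hat y,\ 2s\Theta-s\rho\Theta')$, with $\Theta$ and $\Theta'$ evaluated at $\rho$. Hence
$$D(p,x)=s\Theta'\cdot(1-\langle q,\hat y\rangle)+s(\rho-1)\Theta'-(\Theta-\tfrac13)+\sigma^2\Theta.$$
For $\rho\ge1$ we have $\Theta'\ge\sqrt{\rho-1}$ and $\Theta-\frac13\le\frac23(\rho-1)\Theta'$. The latter is an equality on $[1,2]$, and its two sides differ by $(\rho-2)^2/12$ for $\rho\ge2$. Also $1-\langle q,\hat y\rangle\ge\delta^2/2$. Therefore
$$D(p,x)\ge\sqrt{\tfrac34t}\,\Big(\frac38\delta^2+\frac t{16}\Big)\ge\frac{\sqrt t}{20}(\delta^2+t).$$
Together with (3.5), this proves (3.4).

**Step 4: inequality (1.4).** On $K$ we have $J(q,1)=(q,21)$. So (1.4) reads $\langle x-z,p-z\rangle\le0$, which characterizes the Euclidean projection $R_0$. By Lemma 2.4, no other $R_\varepsilon$ is right generalized nonexpansive. □

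For sufficiently smooth finite-dimensional norms, not even continuity of $R$ is needed, and there is a local converse.

**Theorem 3.4.** *Let $\dim E<\infty$, let $f$ be $C^3$ off the origin, and let $g_x$ be positive definite for $x\ne0$.*

(i) *Every sunny left generalized nonexpansive retraction satisfies (1.4).*

(ii) *There is $\eta>0$, depending only on $E$, with the following property. If $\operatorname{diam}K\le\eta\operatorname{dist}(0,K)$, then $K$ admits a sunny left generalized nonexpansive retraction if and only if $JK$ is convex.*

*Proof.* (i) Fix $x$, let $z$ minimize $\varphi(x,\cdot)$ on $K$, and put $d=x-z$. For $t>0$, let $z_t=R(z+td)$ and $w=z_t-z$. It suffices to prove $w=0$ for some $t>0$. Then $Rx=z$ because $R$ is sunny, and Lemma 3.1(ii) applies.

Suppose $z\ne0$. Minimality gives $\langle w,g_zd\rangle\le0$. Since $\varphi(z,z_t)\le\varphi(z,z+td)$, we have $z_t\to z$ as $t\downarrow0$. Apply (3.1) with $p=z$ along the ray $z_t+\tau(td-w)$, divide by $\tau$, and let $\tau\downarrow0$. For small $t$ this gives
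$$c\|w\|^2\le\langle w,g_{z_t}w\rangle\le t\langle w,g_{z_t}d\rangle\le t\langle w,(g_{z_t}-g_z)d\rangle\le Ct\|w\|^2,$$
with $c,C>0$ independent of $t$. Thus $w=0$ for small $t$.

Suppose $z=0$. Comparing $z$ with $\lambda w\in K$ as $\lambda\downarrow0$ gives $\langle x,Jw\rangle\le0$. By (1.1) with $p=0$, we have $\|w\|\le\|w+\tau(tx-w)\|$ for $\tau\ge0$. Differentiating at $\tau=0$ yields $\|w\|^2\le t\langle x,Jw\rangle\le0$.

(ii) Necessity follows from (i) and Lemma 2.4. Conversely, let $R$ satisfy (1.4), and put $z=Rx$ and $d=x-z$. We may assume $0\notin K$, since otherwise $K=\{0\}$. Differentiating (1.4) along the segment from $z$ to $p\in K$ gives $\langle p-z,g_zd\rangle\le0$.

There are $c_1,C_1>0$, depending only on $E$, such that
$$\varphi(z,x)\ge c_1\|d\|^2,\qquad\|Jx-Jz-g_zd\|\le C_1\|d\|^2/\|z\|.$$
The first estimate holds because $g$ is uniformly positive definite. The second follows from Taylor's formula if $\|d\|\le\|z\|/2$, and from the boundedness of $g$ otherwise. Hence $2\langle p-z,Jx-Jz\rangle\le2C_1\eta\|d\|^2$. Take $\eta=c_1/(2C_1)$ and use Lemma 3.1(i). □

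**Example 3.5.** Let $E=L^r$, $1<r<\infty$, have dimension at least two. Let $K$ be the positive cone and $Rx=x^+$. Then (1.4) holds for every $r$.

If $r\ge2$, then $Jx\le J(x^+)$ pointwise and $\|x^+\|\le\|x\|$, so (1.1) holds. Now take $x=v-w$ with $v,w\in K\setminus\{0\}$ disjointly supported. Then
$$\langle v,Jx-Jv\rangle=\big(\|x\|^{2-r}-\|v\|^{2-r}\big)\|v\|^r.$$
For $r<2$ this is positive, so (1.1) fails at large multiples of $v$. For $r>2$ it is negative, so $R\ne\Pi_K$ by (2.3). Thus, for sunny retractions, (1.2) does not imply (1.1), and (1.1) does not imply (1.3).

We next consider retractions that do satisfy (1.3). Here the smoothness threshold disappears. The proof is in the spirit of the classical results on Chebyshev sets with continuous projection (see [14]).

**Theorem 3.6.** *In every uniformly convex and uniformly smooth space, the following are equivalent:*

(i) *$\Pi_K$ is sunny;*

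(ii) *$\Pi_K=P_K$;*

(iii) *$\Pi_K$ satisfies (1.4).*

*In this case $JK$ is convex, and $\Pi_Kx$ minimizes each of $\varphi(\cdot,x)$, $\varphi(x,\cdot)$ and $\|x-\cdot\|$ on $K$.*

*Proof.* Each of (ii) and (iii) implies (i). Assume (i), fix $x$, and put $z=\Pi_Kx$ and $d=x-z$. The functionals $t^{-1}(J(z+td)-Jz)$ lie in $N_K(z)$ and tend to $Jd$ as $t\to\infty$. By (2.3), this gives (ii).

For $t>0$ put $h_t(w)=\Pi_Kw+t(w-\Pi_Kw)$. These mappings are continuous, and (i) gives $h_t\circ h_{1/t}=I$. The convex function
$$k(\xi)=\sup_{p\in K}\big(\langle p,\xi\rangle-f(p)\big)$$
satisfies $k\le f^*$, with equality on $JK$. Its subdifferential has the continuous selection $\Pi_KJ^{-1}$, which is therefore its Fréchet derivative.

Fix $0<t<1$ and define
$$G(\xi)=t^{-1}\big(f^*(\xi)-(1-t)k(\xi)\big)-\langle x,\xi\rangle.$$
Then $G(\xi)\ge f^*(\xi)-\langle x,\xi\rangle\ge-f(x)$, and $G'(Jw)=h_{1/t}(w)-x$. Lemma 2.5 provides a minimizing sequence $Jw_j$ with $h_{1/t}(w_j)\to x$. Applying $h_t$ gives $w_j\to x_t:=h_t(x)$, so $Jx_t$ minimizes $G$. For $p\in K$ it follows that
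$$f(x_t)-\langle x,Jx_t\rangle\le G(Jx_t)\le G(Jp)=f(p)-\langle x,Jp\rangle.$$
Letting $t\downarrow0$ gives $\varphi(x,z)\le\varphi(x,p)$. Lemma 3.1(ii) now yields (iii), and Lemma 2.4 shows that $JK$ is convex. □

**Corollary 3.7.** *Let $K=\{y:\langle y,\xi\rangle\le a\}$ with $\|\xi\|=1$, and let $e=J^{-1}\xi$. There is a sunny left generalized nonexpansive retraction onto $K$ if and only if*
$$\|w+te\|^2=\|w\|^2+t^2\quad(w\in\ker\xi,\ t\in\mathbb R).\tag{3.6}$$

*Proof.* Let $R$ be such a retraction and let $x\notin K$. Since $R$ is sunny, $Rx\in\partial K$. By Lemma 3.1(i), the functional $Jx-JRx$ is bounded above on $K$, so it is a nonnegative multiple of $\xi$. Thus $R=\Pi_K$, and $R=P_K$ by Theorem 3.6.

For $w\in\ker\xi$ and $t\ge a$, it follows that $J(w+te)-J(w+ae)$ vanishes on $\ker\xi$. Integrating in $w$ gives
$$f(w+te)-t^2/2=f(w+ae)-a^2/2.$$
Given $t>0$, apply this to $(\lambda w,\lambda t)$, divide by $\lambda^2$, and let $\lambda\to\infty$. This proves (3.6) for $t>0$, and symmetry gives the rest.

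Conversely, (3.6) implies $\Pi_K(w+te)=w+\min\{t,a\}e$, which is sunny. □

When the algorithm of [1] is run on the whole space, its first nontrivial step retracts onto a half-space. With a sunny retraction, that step is therefore defined only if $E$ splits as in (3.6).

For the last theorem we need a lemma on analytic functions.

**Lemma 3.8.** *Let $2\le\dim E<\infty$, let $K$ have interior points, and let $\Phi\not\equiv0$ be real-analytic on $E\setminus\{0\}$. For almost every $z\in\partial K$ and every $d\notin T_z$, the function $t\mapsto\Phi(z+td)$ is not identically zero near $0$.*

*Proof.* Since $E\setminus\{0\}$ is connected, $\Phi$ vanishes to finite order at each point. Let $Z_m$ be the set of points of $\partial K\setminus\{0\}$ where this order is $m$. The case $m=0$ is clear.

For $m\ge1$, the derivative $D^{m-1}\Phi$ vanishes on $Z_m$. Hence, at almost every $z\in Z_m$, the symmetric form $D^m\Phi(z)$ vanishes whenever one argument lies in $T_z$. This form is nonzero and $E=T_z\oplus\mathbb Rd$, so $D^m\Phi(z)(d,\dots,d)\ne0$. □

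**Theorem 3.9.** *Let $E$ be finite-dimensional, with a norm that is real-analytic off the origin and is not induced by an inner product. Then $\Pi_K$ is sunny if and only if $K$ is a point, a closed ball centered at the origin, or $E$.*

*Proof.* For these three kinds of sets, $\Pi_K$ is constant, the radial retraction, or the identity, so it is sunny. Suppose that $\Pi_K$ is sunny for some other $K$. We show that $f$ is quadratic, a contradiction. Note that $\dim E\ge2$, and that Theorem 3.6 applies.

**Step 1: $K$ has empty interior.** Let $L=\operatorname{span}(K-K)$, a nonzero proper subspace, and let $M=J^{-1}(L^\perp)$. For $z$ in the relative interior of $K$, the fiber $P_K^{-1}(z)$ is $z+M$. It is convex by Lemma 3.1(iii). Since $M$ is closed under real multiples, it is a subspace. Metric projection onto $L$ shows that $E=L\oplus M$.

For such $z$, and for $l\in L$ and $m\in M$, (2.3) gives $\langle l,J(z+m)\rangle=\langle l,Jz\rangle$. Thus $\langle l,g_xm\rangle=0$ for $x$ in a nonempty open set, and hence for all $x\ne0$ by analyticity. Therefore $f(l+m)=f(l)+f(m)$.

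Fixing $m\ne0$ shows that $f|_L$ is $C^2$ at $0$. Being 2-homogeneous, it is quadratic. The same holds for $f|_M$, so $f$ is quadratic.

From now on, $K$ has interior points.

**Step 2: there are many nonradial normals.** At the points given by Lemma 2.6, put $d(z)=J^{-1}\nu(z)$. Let $\Sigma$ consist of those points for which $z$ and $d(z)$ are linearly independent.

If $\Sigma$ were null, the tangential derivative of $f$ would vanish almost everywhere on the Lipschitz hypersurface $\partial K$. A component of $\partial K$ would then lie in a sphere centered at $0$. By invariance of domain it would be the whole sphere, and $K$ would be the corresponding ball. Hence $\Sigma$ has positive measure.

**Step 3: $J$ is affine on normal lines.** Let $z\in\Sigma$, $d=d(z)$ and $\nu=\nu(z)$. For $t\ge0$ we have $\Pi_K(z+td)=P_K(z+td)=z$, so
$$J(z+td)=Jz+\sigma(t)\nu$$
for a scalar $\sigma(t)$. The line $z+\mathbb Rd$ avoids $0$, so this identity extends to all real $t$, with $\sigma$ analytic.

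Differentiating $\|z+td\|^2=\langle z+td,Jz+\sigma(t)\nu\rangle$ gives
$$\langle d,Jz\rangle+\sigma(t)=\sigma'(t)\big(\langle z,\nu\rangle+t\big).$$
A second differentiation shows that $\sigma''\equiv0$. Since $\sigma(0)=0$ and $J(z+td)/t\to\nu$ as $t\to\infty$,
$$J(z+td)=Jz+t\nu\quad(z\in\Sigma,\ t\in\mathbb R).\tag{3.7}$$

**Step 4: the Hessian is constant on normal lines.** We examine the focal points of these lines, as is done for totally geodesic foliations (compare [15]).

Since $J$ is onto, Sard's theorem gives $\det g\not\equiv0$. By Lemma 3.8, for almost every $z\in\Sigma$ there is $t_0\ne0$ such that $g_{z+t_0d}$ is positive definite. On $\Sigma$, (3.7) gives
$$d(y)=t_0^{-1}\big(J^{-1}(Jy+t_0\nu(y))-y\big).$$
Thus $d$ has a derivative $S$ along $\Sigma$ at almost every $z\in\Sigma$. Since $\|d\|=1$, this derivative maps $T_z$ into $T_z$. Differentiating (3.7) yields
$$g_{z+td}(v+tSv)=g_zv+t\nu'(z)v\quad(v\in T_z,\ t\in\mathbb R).\tag{3.8}$$

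The right side defines a symmetric form on $T_z$. So $I+t_0S$ is self-adjoint for the inner product $g_{z+t_0d}$, and $S$ is diagonalizable over $\mathbb R$.

Let $Sv=\kappa v$. If $\kappa\ne0$, take $t=-1/\kappa$ in (3.8) to get $\nu'(z)v=\kappa g_zv$. If $\kappa=0$, the same equality follows on letting $t\to\infty$, because $g$ is bounded. Substituting back and using continuity gives $g_{z+td}v=g_zv$ for all $t$. Also $g_{z+td}d=\nu$ by (3.7). Hence, for almost every $z\in\Sigma$,
$$g_{z+td}=g_z\quad(t\in\mathbb R).\tag{3.9}$$

**Step 5: the third derivative vanishes.** Let $C_x$ be the derivative of $g$ at $x$. Differentiating (3.9) at almost every $z\in\Sigma$, in the direction of an eigenvector $v$ of $S$, gives
$$(1+t\kappa)\,C_{z+td}(v)=C_z(v)\quad(t\in\mathbb R).$$
If $\kappa\ne0$, take $t=-1/\kappa$. If $\kappa=0$, let $t\to\infty$ and use that $C$ is homogeneous of degree $-1$. In both cases $C_z(v)=0$, and then $C_{z+td}(v)=0$ for all $t$. By (3.9), also $C_{z+td}(d)=0$.

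So $C$ vanishes on the normal line through almost every point of $\Sigma$. Lemma 3.8, applied to the components of $C$, gives $C\equiv0$. Thus $f$ is quadratic. □

**Remark 3.10.** Analyticity cannot be weakened to $C^\infty$. On $\mathbb R^n$, $n\ge2$, let $K$ be the positive orthant. Perturb the Euclidean norm slightly, smoothly and symmetrically inside $\pm\operatorname{int}K$. The new norm is not Euclidean. Its duality mapping is the identity outside these two open cones, and it preserves each of them because it is bijective and $\langle x,Jx\rangle>0$ for $x\ne0$. By (2.3), $\Pi_Kx=x^+$, which is sunny.

## 4. Conclusion

For sunny retractions that are regular on segments, the left inequality implies the right one when $\omega_E(t)=o(t^{1/2})$, and need not do so when $\omega_E(t)=O(t^{1/2})$. In 2-uniformly smooth spaces, Lipschitz behavior on segments is enough. Requiring (1.3) as well is far more restrictive: among finite-dimensional analytic norms, a single example other than a point, a centered ball or the whole space forces the norm to be Euclidean.

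We have not determined whether the regularity assumptions on $R$ in Theorem 3.2 can be removed, whether the implication can fail in $L^r$ for $1<r\le3/2$, or whether Theorem 3.9 holds in infinite dimensions.
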